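# The cost of tree search in high-dimensional continuous spaces with concave action values

Claude

*Autonomous unpublished manuscript*

## Theoretical analysis

### Planning with concave action values

We start from an assumption that makes the optimization at every node of a search tree easy, and determine how many simulations the whole tree then needs.

A deterministic planning problem has an arbitrary state space, a convex body $U\subset\mathbb R^d$ of actions, a transition map $T$, rewards $r(s,u)\in[0,1]$, a discount $\gamma$ and a horizon $H\le\infty$. We treat the depth as part of the state, and require $\gamma<1$ if $H=\infty$. The optimal values satisfy
$$Q(s,u)=r(s,u)+\gamma V_\star(T(s,u)),\qquad V_\star(s)=\max_{u\in U}Q(s,u).$$

**Definition 1** (Concave planning). *A problem is **concave** if $Q(s,\cdot)$ is continuous and concave for every $s$. A **simulation** at $(s,u)$ returns $r(s,u)$ and $T(s,u)$. Given $U,\gamma,H$, let $N(\epsilon)$ be the least budget of simulations with which a randomized planner estimates $V_\star(s_0)$ within $\epsilon$, with probability at least $3/4$, on every concave problem.*

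Nothing is assumed about dependence on the state, so rewards and dynamics may be discontinuous.

The question comes from VOOT [10], which runs a geometrically convergent optimizer at each node and multiplies the budgets over the depths. This gives order $\log^H(1/\epsilon)$ simulations. The aim is to inherit, in the tree, the efficiency of a good high-dimensional optimizer. We show when this is possible. Write
$$\tau=\frac1{\log(1/\gamma)},\qquad B=\frac1{1-\gamma},$$
and let $\gamma\ge0.9$.

- For $H=\infty$, the cost is polynomial in $1/\epsilon$, and the optimal exponent is $d\tau(\log\tau+\log\log\tau+O(1))$ (Theorem 1). The curse of dimensionality therefore returns, even if every $Q(s,\cdot)$ is a radially symmetric cone.
- For fixed $H$ and $d$, the cost on a box is $\Theta(\log^H(1/\epsilon))$, so the product of budgets is necessary (Theorem 2(i)).
- For all $H,d$ and small $\epsilon$, we determine $\log N$ on a box up to universal constants (Theorem 2(ii)). It keeps growing far beyond the usual effective horizon.

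Throughout, $c,C$ denote positive universal constants that may change between occurrences.

### Regret bounds for optimization with inexact evaluations

A node sees its children only through estimates. Let $g:U\to[0,1]$ be continuous and concave, with maximum $g_\star$ attained at $z_\star$. An *evaluation with error $\delta$* at $u$ returns any number $\hat g(u)\in[g(u)-\delta,g(u)]$.

Put $L_t=\{g\ge g_\star-t\}$ and $D(A)=A-A$. Shrinking towards $z_\star$ shows that
$$D(L_{at})\subset a\,D(L_t)\qquad(a\ge1).\tag{1}$$

**Definition 2** (Model of a level set). *A convex body $P$ is a **$t$-model** if $P\subset L_t$ and $D(L_t)\subset3D(P)$.*

The set $U$ is a $1$-model. Our first optimizer refines models. It uses exponentially many evaluations, but its final error barely exceeds the evaluation error.

**Lemma 1.** *From a $t$-model $P$ and $\lambda\in(0,1)$, one can construct a set $\mathcal N\subset U$ of at most $(64/\lambda)^d$ points that meets $(1-\lambda)z+\lambda P$ for every $z\in L_t$. In particular, $\mathcal N$ meets $L_{\lambda t}$.*

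*Proof.* The average of $\operatorname{vol}(P\cap(2x-P))$ over $x\in P$ is $2^{-d}\operatorname{vol}P$. Hence $P$ contains $x_0+S$ for some symmetric convex body $S$ with $\operatorname{vol}S\ge2^{-d}\operatorname{vol}P$.

The set $K=U\cap(x_0+3D(P))$ contains $L_t$. Let $\mathcal N$ be a maximal subset of $(1-\lambda)K+\lambda x_0\subset K$ whose pairwise distances exceed $\lambda$ in the norm of $S$. By maximality, $\mathcal N$ meets $(1-\lambda)z+\lambda(x_0+S)$ for every $z\in K$.

The translates of $\lambda S/2$ centered on $\mathcal N$ are disjoint and lie in $x_0+4D(P)$. The Rogers–Shephard inequality [13] gives $\operatorname{vol}D(P)\le4^d\operatorname{vol}P$, and comparing volumes bounds $|\mathcal N|$. For the last claim take $z=z_\star$. □

**Lemma 2.** *A $t$-model can be turned into a $t/2$-model with at most $1280^d$ evaluations of error $t/20$.*

*Proof.* Evaluate the set $\mathcal N$ for $\lambda=1/20$. The largest answer $m$ lies in $[g_\star-2t/20,\ g_\star]$. Let $P'$ be the convex hull of the points whose answer is at least $m-7t/20$. Then $P'\subset L_{9t/20}\subset L_{t/2}$.

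For $z\in L_{t/4}$, the point of $\mathcal N$ in $(1-\lambda)z+\lambda P$ belongs to $L_{6t/20}$, so it is kept. Thus $\frac{19}{20}L_{t/4}\subset P'-\frac1{20}P$. By (1),
$$\tfrac{19}{20}D(L_{t/4})\subset D(P')+\tfrac4{20}D(L_{t/4}).$$
Comparing support functions gives $\frac34D(L_{t/4})\subset D(P')$. So $P'$ has nonempty interior, and (1) yields $D(L_{t/2})\subset\frac83D(P')$. □

The second optimizer makes the opposite trade: it uses polynomially many evaluations, and magnifies their error by a polynomial factor. It is a version of the pyramid method of [12], which was adapted to noisy evaluations in [1]. We include a proof because we need a separate count at each precision.

**Lemma 3.** *There are $M\le(2d)^C$ and a deterministic method that runs in stages $j=1,2,\dots$ as follows. Stage $j$ makes at most $M$ evaluations with error $2^{-j}/M$, and finds $u$ with $\hat g(u)\ge g_\star-2^{-j}$.*

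*Proof.* We may assume $d\ge2$ by adding a dummy coordinate. Set
$$\rho=\frac1{4d},\quad\alpha=\frac1{8d^{3/2}},\quad J=\lceil\alpha^{-2}\log(4d)\rceil,\quad M_0=5d^{3/2}(2J+5).$$
Stage $j$ uses error $\delta=2^{-j}/M_0$.

We maintain an ellipsoid $\mathcal E\ni z_\star$. Initially it is the Löwner–John ellipsoid of $U$, whose volume is at most $d^d\operatorname{vol}U$. At each iteration choose coordinates in which $\mathcal E$ is the unit ball. A *cut* is a unit vector $v$ such that
$$\langle v,z\rangle\le1/(2d)\quad\text{for all }z\in\mathcal E\cap U\text{ with }g(z)>g_\star-\delta.$$
By the shallow-cut lemma [7, Section 3.3], the part of $\mathcal E$ in such a half-space lies in an ellipsoid of volume at most $e^{-c/d}\operatorname{vol}\mathcal E$. After a cut, that ellipsoid replaces $\mathcal E$.

If $U$ does not contain the ball of radius $\rho$ about $0$, a separating hyperplane is a cut. Otherwise evaluate at $0$ and at the points $\pm\rho e_i$, and let $y_0$ be the one of the latter with the smallest answer. Their convex hull contains the ball $\mathcal B$ of radius $\rho/\sqrt d$.

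*Case 1: $\hat g(0)-\hat g(y_0)\le(2J+4)\delta$.* Then $g\ge g(0)-(2J+5)\delta$ on $\mathcal B$. Concavity on the line through $0$ and $z_\star$ gives $g_\star\le g(0)+4d^{3/2}(2J+5)\delta$. Hence $\hat g(0)\ge g_\star-2^{-j}$ and $\mathcal B\subset L_{2^{-j}}$. The stage ends.

*Case 2: otherwise.* Concavity gives
$$g>\hat g(y_0)+(J+2)\delta\quad\text{on }\tfrac12\mathcal B.\tag{2}$$
Start a walk at $y=y_0$. Put $v=y/|y|$, take an orthonormal basis $(b_i)$ of $v^\perp$, and evaluate at
$$y^{\pm i}=(1-\alpha^2)y\pm\alpha\sqrt{1-\alpha^2}\,|y|\,b_i .$$
If some answer is at most $\hat g(y)+\delta$, move to that point and repeat. Each move multiplies $|y|$ by $\sqrt{1-\alpha^2}$. After $J$ moves we would have $y\in\frac12\mathcal B$ and $g(y)\le\hat g(y_0)+(J+1)\delta$, contradicting (2). So the walk stops earlier, at a point with $g(y)<g_\star-\delta$ and $g(y^{\pm i})>g(y)$ for all $i$.

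We claim that $v$ is then a cut. Suppose $z\in\mathcal E\cap U$ and $\langle v,z\rangle>1/(2d)$. Then $y-z=-hv+\sum w_ib_i$, with $h>1/(4d)$ and $\sum|w_i|\le\sqrt d$. Since $h\ge\alpha\sum|w_i|/\sqrt{1-\alpha^2}$, this vector lies in the cone generated by the vectors $y^{\pm i}-y$. So $y$ lies between $z$ and a point of $\operatorname{conv}\{y^{\pm i}\}$. Concavity gives $g(z)<g(y)$, which proves the claim.

It remains to count cuts. At the start of a stage, $\mathcal E\cap L_{2M_0\delta}$ contains a convex set of volume at least $(2d)^{-Cd}\operatorname{vol}\mathcal E$: this is $U$ in the first stage and the last ball $\mathcal B$ afterwards. Shrink this set towards $z_\star$ by the factor $1/(4M_0)$. The result lies in $L_{\delta/2}$ and survives every cut of the stage. There are thus $O(d^2\log(2d))$ cuts, each costing $O(dJ)$ evaluations. □

### Inexact optimization applied to discounted trees

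In this subsection $U$ is the unit ball of a norm $\|\cdot\|$, such as a box or a Euclidean ball. Define
$$\beta_-=d\tau\log\!\left(\tfrac12\tau\log\tau\right),\qquad\beta_+=d\tau\log\!\left(10^6\,\tau\log\tau\right).$$
The hard problems are built from the concave functions
$$X_z(u)=1-\tfrac12\|u-z\|\in[0,1],\qquad u,z\in U.$$

**Lemma 4.** *Fix $u\in U$ and let $z$ be uniform in $U$. Then $\mathbb E X_z(u)^b\le(2d/b)^d$ for all $b>0$. Consequently, for $0.9\le\gamma<1$,*
$$\mathbb E\,(X_z(u)/\gamma)^{\beta_-}\le1,\qquad\mathbb E\,(X_z(u)/\gamma)^{10d}\le e^{-d/2}.\tag{3}$$
*The second inequality also holds for $\gamma=1$.*

*Proof.* We have $\mathbb P(1-X\le t)\le(2t)^d$ and $X^b\le e^{-b(1-X)}$. Therefore
$$\mathbb EX^b\le\int_0^\infty be^{-bt}(2t)^d\,dt=\frac{2^dd!}{b^d}\le(2d/b)^d.$$
Since $\log\tau>2$, we have $\beta_-\ge d\tau\log\tau$. Thus $(2d/\beta_-)^d\le(\frac12\tau\log\tau)^{-d}=\gamma^{\beta_-}$. Finally, $0.2\cdot0.9^{-10}<e^{-1/2}$. □

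We can now prove the first main result.

**Theorem 1.** *Let $H=\infty$, $0.9\le\gamma<1$ and $0<\epsilon\le B/8$. Then*
$$\frac12\left(\frac B{8\epsilon}\right)^{\beta_-}\le N(\epsilon)\le\left(\frac{2B}\epsilon\right)^{\beta_+}.$$
*The same bounds hold for finding an action $u$ with $Q(s_0,u)\ge V_\star(s_0)-\epsilon$. The upper bound is attained by a deterministic planner and holds for every convex body $U$.*

*Proof. Upper bound.* Divide rewards by $B$, so that values lie in $[0,1]$. Write $\beta=\beta_+$ and $\eta=d/\beta$. Then $\eta<1/(13\tau)$, and so $1-\eta>\gamma$.

We define a procedure $\mathrm{Value}(s,\delta)$ that returns a number in $[V_\star(s)-\delta,V_\star(s)]$. For $\delta\ge1$ it returns $0$. Otherwise it optimizes $g=Q(s,\cdot)$, using
$$r(s,u)+\gamma\,\mathrm{Value}(T(s,u),\xi/\gamma)$$
as an evaluation with error $\xi$. It has two steps.

1. Start with the $1$-model $U$. While $t\ge20\delta$, halve $t$ by Lemma 2.
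2. Evaluate the set of Lemma 1 for $\lambda=\eta/20$, with error $(1-\eta)\delta$. Return the largest answer and its action.

The last set meets $L_{\eta\delta}$, so both the answer and the action are $\delta$-accurate. Every recursive call has tolerance at least $(1-\eta)\delta/\gamma$, so the recursion terminates.

Let $n(\delta)$ be the largest possible number of simulations. We prove $1+n(\delta)\le(2/\delta)^\beta$ for $\delta\le2$, by induction on the recursion depth. This is clear for $\delta\in[1,2]$. For $\delta<1$, the errors in step 1 form a geometric sequence with ratio $1/2$, and each is at least $\delta$. Hence
$$1+n(\delta)\le1+2\cdot1280^d\left(\frac{2\gamma}\delta\right)^\beta+\left(\frac{1280}\eta\right)^d\left(\frac{2\gamma}{(1-\eta)\delta}\right)^\beta\le4\left(\frac{1280e^2}\eta\right)^d\gamma^\beta\left(\frac2\delta\right)^\beta,$$
where we used $(1-\eta)^{-\beta}\le e^{2d}$. Now $1/\eta\le9\tau\log\tau$ and $\gamma^\beta=(10^6\tau\log\tau)^{-d}$. Since $4\cdot1280\cdot9e^2<10^6$, the induction is complete.

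*Lower bound.* We return to rewards in $[0,1]$. Let a state be the list of actions taken so far, and draw $z_0,z_1,\dots$ independently and uniformly from $U$. Given $x(s_0)\in[0,B]$, define for a state $s$ at depth $h$
$$x(su)=\min\{B,\ x(s)X_{z_h}(u)/\gamma\},\qquad r(s,u)=x(s)X_{z_h}(u)-\gamma x(su).\tag{4}$$
The reward equals $(x(s)X_{z_h}(u)-\gamma B)_+$, so it lies in $[0,1]$. Since $\max_uX_z(u)=1$, the bounded function $x$ solves the Bellman equation. Therefore
$$V_\star(s)=x(s),\qquad Q(s,u)=x(s)\left(1-\tfrac12\|u-z_h\|\right),$$
and the problem is concave.

Compare $x(s_0)=0$ with $x(s_0)=8\epsilon$, using the same coins for the planner. In the first problem all rewards vanish, so the planner's simulations and output are independent of $(z_h)$. Consider one of these simulations, with action list $u_0,\dots,u_h$. Its reward in the second problem is positive only if
$$8\epsilon\prod_{i=0}^h\frac{X_{z_i}(u_i)}\gamma>B.$$
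By (3) and Markov's inequality, this has probability at most $(8\epsilon/B)^{\beta_-}$. With a budget of $N$, the two runs thus differ with probability at most $N(8\epsilon/B)^{\beta_-}$.

No estimate is correct for both problems, so this probability must be at least $1/2$. For action selection, an $\epsilon$-optimal action in the second problem satisfies $\|u-z_0\|\le1/4$. The output of the first run has this property with probability at most $1/4$. Again the runs must differ with probability at least $1/2$. □

**Corollary 1.** *Uniformly in $d$ and $\gamma\in[0.9,1)$, the lower and upper limits of $\log N(\epsilon)/\log(1/\epsilon)$ as $\epsilon\to0$ are both*
$$d\tau\left(\log\tau+\log\log\tau+O(1)\right).$$

**Remark 1.** With $K$ discrete actions the worst-case exponent is $\tau\log K$ [9]. A concave problem therefore costs as much as an unstructured problem with $\Theta(\tau\log\tau)$ choices in each action coordinate. This number does not depend on $\epsilon$.

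**Remark 2.** Smoothness does not remove the curse. On the Euclidean ball with $d\ge2$, replace $X_z$ by $1-\frac14|u-z|^2$. Every $Q(s,\cdot)$ is then an isotropic quadratic. The proof of Lemma 4 gives $\mathbb EX^b\le(2d/b)^{d/2}$, so the exponent is still at least $(\frac12-o(1))\,d\tau\log\tau$ as $\gamma\to1$.

### Inexact optimization applied to trees of finite depth

Now let $U=[-1,1]^d$. In (4), the value that remains after a poor action can be postponed indefinitely. With a finite horizon it must be paid by the last step, and even a tiny payment is visible. We need a way to conceal it.

A *tree* takes a number $x\ge0$ as input. A tree of height zero outputs $x$. Otherwise the root draws a random seed, which determines a map $\Phi(x,u)\ge0$. The child reached by action $u$ receives input $\Phi(x,u)$, and the children are independent copies of a shorter tree. A *query* is a complete action list, and its answer is the resulting output. A *strategy* makes $\nu$ adaptive, possibly randomized queries, where $\nu$ is a bounded stopping time.

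In all our trees, $\Phi(x,\cdot)$ is continuous and concave, and its maximum is $x$ plus a constant depending only on the depth. Take action lists as states, and pay a fixed multiple of the output as the terminal reward. By backward induction, $V_\star$ is an increasing affine function of the input, with coefficients depending only on the depth. So the problem is concave for every choice of seeds.

We draw seeds when nodes are first visited. To see that this is legitimate, partition the action lists at each depth into finitely many small cells, and draw one seed per cell in advance. Each outcome is a measurable concave problem. The two experiments can be coupled until two distinct visited nodes share a cell. For a fixed planner, the probability of this tends to zero with the mesh.

**Definition 3** (Detection rate). *A query is **$a$-sensitive** if its answer, for the given seeds, is not constant over inputs $x\in[0,a]$. Let $\sigma$ be the index of the first such query. The **detection rate** $p(a)$ is the least $p$ such that*
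$$\mathbb P(\sigma\le\nu)\le p\,\mathbb E\min(\sigma,\nu)$$
*for every strategy and every input in $[0,a]$.*

Neither side depends on the input in $[0,a]$, because the answers before $\sigma$ do not. Also $p(a)\le1$.

**Lemma 5.** *(a) If $\mathbb P(\sigma\le\nu)\le p'\,\mathbb E\nu$ for every strategy run with input $0$, then $p(a)\le4p'$.*

*(b) Suppose a strategy spreads $\nu$ queries over independent copies of a tree, each with an input in $[0,a]$ fixed before that copy is first queried. Then the expected number of copies receiving an $a$-sensitive query is at most $p(a)\mathbb E\nu$.*

*Proof.* (a) Stop the strategy early, at time $\nu'\le\nu$, once the conditional probability that it has made a sensitive query, given its coins and answers, reaches $1/2$. Then $\mathbb P(\nu'>t)\le2\mathbb P(\nu'>t,\sigma>t)$, so $\mathbb E\nu'\le2\mathbb E\min(\sigma,\nu)$. Also $\mathbb P(\nu'<\nu)\le2\mathbb P(\nu'<\nu,\sigma\le\nu')$, so $\mathbb P(\sigma\le\nu)\le2\mathbb P(\sigma\le\nu')$. Apply the hypothesis to the stopped strategy.

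(b) For the $i$th copy opened, condition on the history before its opening, and regard all other copies as part of the strategy's own randomness. Apply Definition 3 and sum over $i$. □

The next node, which we call a *lock*, passes information about its input only after many children have been examined. Its proof adapts the string-guessing argument of [4].

**Lemma 6.** *For each integer $m\ge1$ and $R=64^m$, there is a node with $\Phi(x,\cdot)$ continuous, concave and nonnegative, and $\max_u\Phi(x,u)=x+R-1$, such that*
$$p_{\rm lock}(1)\le\frac8{dm}\,p_{\rm child}(R),\qquad p_{\rm lock}(a)\le4\,p_{\rm child}(a+R).\tag{5}$$

*Proof.* The seed consists of independent uniform signs $\theta_{ij}$, for $i\le d$ and $j\le m$. Put
$$c_{ij}=\sum_{l\le j}\theta_{il}8^{-l},\qquad f_{ij}(u)=8^{-j}\left(\tfrac128^{-j}-|u_i-c_{ij}|\right),\qquad\psi=\min_{i,j}f_{ij}.$$
The function $\psi$ is concave. It is nonnegative at $(c_{im})_i$, because $|c_{im}-c_{ij}|\le8^{-j}/7$. Define also
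$$\lambda_{ij}(u)=-8^{-j}\left(\tfrac128^{-j}+|u_i-c_{i,j-1}|\right).$$
The triangle inequality gives $f_{ij}\ge\lambda_{ij}$ and $\lambda_{i,j+1}\ge\lambda_{ij}$. In particular $\psi\ge-1/2$. Call $(i,j)$ a *miss* for $u$ if $\theta_{ij}(u_i-c_{i,j-1})\le0$. At a miss, $f_{ij}(u)=\lambda_{ij}(u)\le-1/(2R)$. Set
$$\Phi(x,u)=R-1+\begin{cases}\min\{x,\ 1+2R\psi(u)\}&x\le1,\\ x&x>1.\end{cases}$$
This has the stated properties. The second inequality in (5) follows from Lemma 5, since an $a$-sensitive query is $(a+R)$-sensitive for its child.

For the first inequality, we expose signs gradually, keeping an exposed prefix in each coordinate. To *inspect* an action $u$, consider the first unexposed sign in each coordinate. The corresponding numbers $\lambda_{ij}(u)$ are known. Expose the sign for which this number is smallest, and repeat until a newly exposed sign is a miss or no signs remain.

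If the inspection ends with a miss, that term $f_{ij}(u)$ is at most every unexposed term. So in either case the exposed signs determine $\psi(u)$. If $\psi(u)>-1/(2R)$, all $dm$ signs have been exposed.

Run a strategy with input $0$, and inspect $u$ when child $u$ first receives an $R$-sensitive query. Earlier answers from that child do not depend on its input, and later answers use an input that is now determined. Thus the unexposed signs remain uniform, given the history, the exposed signs and the children's seeds. Each exposure is a miss with conditional probability at least $1/2$, so an inspection exposes at most two signs on average. By Lemma 5(b), the expected total number exposed is at most $2p_{\rm child}(R)\mathbb E\nu$.

A $1$-sensitive query at the lock is $R$-sensitive for its child and has $\psi(u)>-1/(2R)$. It therefore forces all $dm$ signs to be exposed. Markov's inequality and Lemma 5(a) finish the proof. □

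A lock widens the range of inputs by the factor $R$, so locks alone can conceal only exponentially small values. We counter this by placing the maps $x\mapsto xX_z(u)$ between them.

**Lemma 7.** *For every $d,n\ge1$ there is a tree of height at most $Cn$ whose largest output is $x+63n$ and for which $p(64)\le(2d)^{-cn}$.*

*Proof.* First let $d\ge80$. A *block* begins with 33 levels that multiply the input by $\Pi=\prod_{i=1}^{33}X_{z_i}(u_i)$, where the independent uniform points $z_i$ form the seed of the block. These levels are followed by a lock with $m=1$. Lemma 4 with $b=4d$ gives $\mathbb P(\Pi>1/256)\le2^{-d}$ for fixed actions.

Let $a'\ge a/256$. An $a$-sensitive query for the block is either $a'$-sensitive for its lock, or is $a$-sensitive for its lock and has $\Pi>1/256$. With input $0$, the whole interaction is independent of the $z_i$. Lemma 5 therefore gives
$$p_{\rm block}(a)\le4\left[p_{\rm lock}(a')+2^{-d}p_{\rm lock}(a)\right].\tag{6}$$

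Let $q_n(j)$ be the rate $p(64j)$ for $n$ layers of blocks. We claim that
$$q_n(j)\le(40/d)^nd^{\,j-1}\qquad(j=1,2,\dots).$$
This holds for $n=0$. For $j\le4$ take $a'=1$, so that (5) gives $p_{\rm lock}(a')\le8q_{n-1}(1)/d$. For $j\ge5$ take $a'=64(j-2)$, so that $p_{\rm lock}(a')\le4q_{n-1}(j-1)$. In both cases $p_{\rm lock}(64j)\le4q_{n-1}(j+1)$. The claim follows from (6), since $4(8/d+4d2^{-d})\le40/d$.

For $d<80$, use the 80-dimensional tree and enter each of its actions over 80 steps, one coordinate at a time. Partial maximization preserves concavity, so the problem remains concave. The rate is at most $2^{-n}$. □

We now combine the two optimizers and the two kinds of hard problems.

**Theorem 2.** *Let $U=[-1,1]^d$, $1\le H<\infty$, $0.9\le\gamma\le1$ and $0<\epsilon\le1/216$. Put $\ell=\log(1/\epsilon)/H$.*

*(i) We have $N(\epsilon)\le\big((2d)^C(1+\ell)\big)^H$. If $\ell\ge C$, then $N(\epsilon)\ge(cd\ell)^H$.*

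*(ii) We have $c\Lambda-C\le\log N(\epsilon)\le C\Lambda$, where*
$$\Lambda=\min\left\{H\log(2d+\ell),\ \ d\,\tau\log\tau\,\log(\tau/\epsilon)\right\},$$
*and the second entry is $\infty$ when $\gamma=1$.*

*Proof. Upper bounds.* Divide rewards by $H$ and apply Lemma 3 recursively. Let $n_h(k)$ be the cost of error $2^{-k}$ with $h$ steps remaining, and put $b=\lceil\log_2M\rceil$. Then $n_0=0$ and
$$n_h(k)\le M\sum_{j=1}^k\big(1+n_{h-1}(j+b)\big).$$
Comparing the sum with an integral gives, by induction,
$$1+n_h(k)\le(2M)^h\,\frac{(k+(b+1)h)^h}{h!}.$$
Take $k=\lceil\log_2(H/\epsilon)\rceil$ and use $H!\ge(H/e)^H$. This proves the upper bound in (i). For $\gamma<1$, adding an absorbing state makes Theorem 1 applicable as well. The smaller of the two bounds is the upper bound in (ii).

*Lower bound at high accuracy.* Suppose $m=\lfloor\log(1/(3\epsilon))/(H\log72)\rfloor\ge1$. Stack $H$ locks, using the rescaled map $R^h\Phi(x/R^h,u)$ at depth $h$. It sends $[0,R^h]$ into $[0,R^{h+1}]$. Pay the output divided by $R^H$.

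The values for inputs $0$ and $1$ differ by $\gamma^{H-1}R^{-H}\ge72^{-mH}\ge3\epsilon$. A successful planner must therefore make a $1$-sensitive query with probability at least $1/2$. By (5),
$$N(\epsilon)\ge\tfrac12(dm/8)^H.\tag{7}$$
This proves (i), and also (ii) when $\ell$ exceeds a large constant. Padding with zero rewards shows that $N$ is nondecreasing in $H$. Hence (7) with $H=1$ always gives $N\ge d/16$, which proves (ii) when $\ell$ and $H$ are both bounded by constants.

*Lower bound at long horizons.* Fix $n\ge1$. Take the tree of Lemma 7, of height $H_1\le Cn$, and pay its output divided by $64n$. For inputs $y\in[0,1]$ its rewards lie in $[0,1]$, and its value is $w(y+63n)$, where
$$w=\gamma^{H_1-1}/(64n)\ge e^{-Cn}.$$

Above it we place $H_0$ levels, where $H_0$ is the least even integer at least $40\log(1/w)+4n$. Set $\kappa_{H_0}=w$ and $\kappa_h=1+\gamma\kappa_{h+1}$. On these levels use (4), with the cap $B$ replaced by $\kappa_{h+1}$. Rewards again lie in $[0,1]$. A state $s$ at depth $H_0$ enters an independent copy of the tree with input $x(s)/w$. On the upper levels, $Q(s,u)$ equals $x(s)X_{z_h}(u)$ plus a constant. So the problem is concave, and its horizon is at most $Cn$.

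Compare $x(s_0)=0$ with $x(s_0)=3\epsilon$. The first run is independent of $(z_h)$. A simulation leading to depth $h\le H_0$ has different rewards in the two problems only if
$$3\epsilon\prod_{i<h}\frac{X_{z_i}(u_i)}\gamma>\kappa_h.\tag{8}$$
We bound the probability of (8) in three cases.

- If $h\ge H_0/2$, then $\kappa_h\ge w$. By (3), the probability is at most $w^{-10d}e^{-dH_0/4}\le e^{-dn}$.
- If $h<H_0/2\le\tau$, the left side is at most $3e\epsilon<1\le\kappa_h$, so (8) is impossible.
- If $h<H_0/2$ and $\tau<H_0/2$, then $\kappa_h\ge B(1-\gamma^{H_0/2})\ge B/2$. By (3), the probability is at most $(6\epsilon/B)^{\beta_-}$.

Below depth $H_0$, the answers agree unless a query is $64$-sensitive. Using Lemmas 5(b) and 7, a successful planner must satisfy
$$\tfrac12\le N(\epsilon)\left[e^{-dn}+(6\epsilon/B)^{\beta_-}+(2d)^{-cn}\right],$$
where the middle term is absent if $\gamma=1$. When $H$ exceeds a large constant we may take $n\ge cH$. Since $B\ge\tau$, we obtain
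$$\log N(\epsilon)\ge c\min\{H\log(2d),\ d\tau\log\tau\log(\tau/\epsilon)\}-C.$$
This proves (ii) in the remaining case of bounded $\ell$. □

**Remark 3.** Rewards beyond depth $\tau\log(B/\epsilon)$ change the value by at most $\epsilon$. Nevertheless, $\log N$ grows linearly in $H$ until a depth that is larger by a factor of order $d\log\tau/\log(2d)$. The reason is that truncation destroys exact concavity. Lemma 3 magnifies the resulting error faster than the discount reduces it, and Theorem 2 shows that no other method avoids the cost.

**Remark 4.** Our bounds count simulations, not arithmetic operations. The lower bounds are proved for $\gamma\ge0.9$ and use action histories as states. Low-dimensional regular dynamics may be easier.

## Details of the comparison with earlier work

Table 1 lists worst-case guarantees for deterministic planning. The hypotheses differ between rows, and neither those of [10] nor those of [5] imply, or follow from, concavity.

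| Work | Assumption | Simulations | Status |
|---|---|---|---|
| [9] | $K$ actions, discounted | $\epsilon^{-\tau\log K}$ | optimal exponent |
| [5] | Lipschitz values, discounted | quasi-polynomial in $1/\epsilon$ | upper bound |
| VOOT [10] | local smoothness and symmetry, conditions on Voronoi cells | $\log^H(1/\epsilon)$ | upper bound |
| Theorem 1 | concave $Q(s,\cdot)$, discounted | $\epsilon^{-d\tau(\log\tau+\log\log\tau+O(1))}$ | upper and lower bound |
| Theorem 2(i) | concave $Q(s,\cdot)$, fixed $d,H$ | $\log^H(1/\epsilon)$ | optimal order |

Table 1: Dependence on the accuracy, omitting factors independent of $\epsilon$.

The tree analysis of [10], extended to stochastic and partially observed problems in [11], applies a single-node regret bound to the *estimated* action values. Our hypothesis concerns only the true values. Also, inserting the effective horizon into $\log^H(1/\epsilon)$ gives a superpolynomial budget, whereas Theorem 1 is polynomial.

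Concave action values are built into the quadratic and input-convex models of [8] and [2]. For a single convex function, evaluation errors are known to cause exponential dependence on the dimension [14]. Here the simulator is exact and every action-value function is exactly concave, so the difficulty comes from the depth of the tree.

Making values shrink along wrong actions is an idea used in the lower bounds of [15], which assume that $Q$ is linear in known features. Adaptive rates for finitely many actions appear in [3], and the role of the state dimension with two actions is studied in [6]. We know of no earlier matching bounds for the problems of Definition 1.
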